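# Two Flows Are Necessary and Sufficient: A Short Proof of Universality for Incremental Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rouhvarzi and Kratsios showed that single autonomous neural ODEs are nowhere dense among the homeomorphisms supported on $[0,1]^d$ when $d\ge2$, while compositions of at most $K_d$ of them are dense when $d\ge5$. We give short proofs of both statements and obtain the optimal constant $K_d=2$.

The positive result follows from one commutator identity, which replaces Thurston's simplicity theorem and the Burago–Ivanov–Polterovich boundedness theorem. The negative result uses no closing lemma, degree theory or fixed point theorem. The one non-elementary input that we retain is the classical approximation of homeomorphisms by diffeomorphisms, which the universality statement itself implies. We also recover the quantitative guarantee, and factor every diffeomorphism compactly supported in $(0,1)^d$ exactly into two Lipschitz flows.

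**Keywords:** Incremental Generation; Neural ODEs; Universal Approximation; Autonomous Flows; Commutators.

**MSC (2020):** 41A30, 37C10, 58D05.

## 1 Introduction

A flow-based generator turns noise $Z$ into a sample $\Psi(Z)$ through an invertible map

$$\Psi=\mathrm{Flow}(V_G)\circ\cdots\circ\mathrm{Flow}(V_1).$$

Here $\mathrm{Flow}(V)$ is the time-one map of $\dot x=V(x)$, and each $V_g$ is a neural network. The generator is *incremental* if $G>1$. The main theorem of Rouhvarzi and Kratsios (2025), henceforth RK, has two halves. For homeomorphisms supported on the cube, $G=1$ is far from universal (their Theorem 1), whereas $G\le K_d$ is universal for an unspecified constant $K_d$ (their Theorem 4, with quantitative counterpart Theorem 7).

Their proofs draw on substantial theory. The negative half closes up a recurrent orbit by a $C^0$ closing lemma, makes it attracting, and applies degree theory. The positive half smooths the target and factors it into flows by the simplicity theorem of Thurston (1974), a route also taken by Teshima et al. (2020). It then bounds the number of factors using Burago et al. (2008), and approximates each field using Hong and Kratsios (2024). The revised version of RK still uses the closing lemma and an unspecified dimensional constant.

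> **Question.** *How many flows does universality require, and how much of this theory does it need?*

### 1.1 Main Contributions

Two flows suffice, and of the tools above only smoothing is needed. Let $f$ be a diffeomorphism, and let $a=\mathrm{Flow}(V)$ squeeze the support of $f$ into a tiny cube. Bracketing one word in two ways gives

$$\underbrace{(f\,a\,f^{-1})}_{\text{a flow}}\ \underbrace{a^{-1}}_{\text{a flow}}\;=\;f\ \underbrace{(a\,f^{-1}a^{-1})}_{\text{supported in the tiny cube}}. \tag{1}$$

The right-hand side is uniformly close to $f$. This is the mechanism behind our positive result (Theorem 3).

For the negative result (Theorem 1), we shrink the target slightly and place a small copy of one explicit map in the room this frees. Nothing about the dynamics of the target is used.

### 1.2 Secondary Contributions

A single rounding formula gives the rate in RK's Theorem 7, with smaller networks (Theorem 4). Repeating (1) at all scales gives an exact two-flow factorization (Theorem 5). Neither half of the main theorem depends on this factorization.

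### 1.3 Related Work

Brandenbursky and Kędra (2016) use the fact that a commutator with a flow is a product of two flows. Starting from a factorization into finitely many flows, and using the displacement technique of Burago et al. (2008), they write every compactly supported Hamiltonian diffeomorphism of $\mathbb R^{2n}$ as three flows. Our observation is that, for uniform approximation, a contraction makes the initial factorization unnecessary.

The obstruction we use is known. Isolated periodic behaviour is the obstruction in Bonomo and Varandas (2020) and in RK. Liu et al. (2026, Theorem 2.7) show by Brouwer's theorem that no semiflow exchanges and compresses two balls. Lemma 9 is a variant of their result, proved by compactness alone. The revised version of RK also inserts a half-turn outside the support in one case of its argument.

Shrinking by conjugation is the trick of Alexander (1923). The infinite repetition in Theorem 5 goes back to Anderson (1958) and Mather (1971); see Fletcher and Markovic (2012) for a bi-Lipschitz use. The network in Lemma 11 is the usual interpolant on the Kuhn triangulation; cf. Yarotsky (2018). Hong and Kratsios (2024) proved that Kuhn interpolation preserves concave moduli. We rederive this from the threshold formula for the extension of Lovász (1983).

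## 2 Preliminaries

### 2.1 Notation

- $Q=[0,1]^d$ has interior $Q^\circ$ and centre $c$, and $S_r(x)=c+r(x-c)$.
- $|\cdot|$ is the maximum norm on $\mathbb R^d$, and $|\cdot|_1,|\cdot|_2$ are the $\ell^1$ and Euclidean norms. We put $\|f\|=\sup_{x\in\mathbb R^d}|f(x)|$ and write $L^f$ for the Lipschitz constant of $f$ with respect to $|\cdot|$.
- Juxtaposition of maps is composition. A homeomorphism is *supported in* $S$ if it is the identity off $S$.
- $\mathcal H_d$ is the group of homeomorphisms of $\mathbb R^d$ supported in $Q$, with the distance $\|\varphi-\psi\|$. Its elements automatically preserve orientation.
- $\mathcal D_d\subset\mathcal H_d$ consists of the $C^\infty$ diffeomorphisms supported in a compact subset of $Q^\circ$.
- $\mathcal X^0$ is the space of Lipschitz vector fields on $\mathbb R^d$ that vanish off $Q$, and hence off $Q^\circ$.
- A *ReLU MLP* alternates affine maps with the coordinatewise map $t\mapsto t_+=\max\{t,0\}$. Its depth is the number of affine maps.
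- A *modulus* of a field $V$ is a tuple $\omega=(\omega_1,\dots,\omega_d)$ of concave nondecreasing functions such that $|V(x)_j-V(y)_j|\le\omega_j(|x-y|_1)$. For $V\in\mathcal X^0$, one may take $\omega_j(t)=L^Vt$.

### 2.2 Background

**Supports.** If $f$ is supported in $S$, then $f(S)=S$, so $\|f-\mathrm{id}\|\le\operatorname{diam}S$. Moreover $hfh^{-1}$ is supported in $h(S)$. Thus, for $\varphi\in\mathcal H_d$ and $0<r<1$,

$$\varphi_r:=S_r\varphi S_r^{-1}\ \text{ is supported in } S_r(Q)\subset Q^\circ,\qquad \lim_{r\uparrow1}\|\varphi_r-\varphi\|=0. \tag{2}$$

The limit holds because $(r,x)\mapsto S_r\varphi S_r^{-1}(x)$ is uniformly continuous on $[\frac12,1]\times Q$.

**Flows.** We have $\mathrm{Flow}(V)^{-1}=\mathrm{Flow}(-V)$. If $h\in\mathcal D_d$ and $V$ is smooth with compact support in $Q^\circ$, then so is $h_*V:=(Dh\cdot V)\circ h^{-1}$. The chain rule gives

$$h\,\mathrm{Flow}(V)\,h^{-1}=\mathrm{Flow}(h_*V). \tag{3}$$

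For $V,W\in\mathcal X^0$, the distance $u(t)$ between the $V$-trajectory of $x$ and the $W$-trajectory of $y$ satisfies $u(t)\le|x-y|+\|V-W\|+L^V\int_0^tu$ on $[0,1]$. By Grönwall's inequality,

$$|\mathrm{Flow}(V)(x)-\mathrm{Flow}(W)(y)|\le e^{L^V}\big(|x-y|+\|V-W\|\big). \tag{4}$$

In particular, $\mathrm{Flow}(V)\in\mathcal H_d$ and its inverse are $e^{L^V}$-Lipschitz. Applying (4) once per factor gives

$$\big\|\mathrm{Flow}(V_G)\cdots\mathrm{Flow}(V_1)-\mathrm{Flow}(W_G)\cdots\mathrm{Flow}(W_1)\big\|\le\sum_{g=1}^G\|V_g-W_g\|\prod_{j=g}^Ge^{L^{V_j}}. \tag{5}$$

**Smoothing.** Like RK, we pass from homeomorphisms to diffeomorphisms by the following classical result.

**Smoothing Theorem** (Munkres, Connell, Bing; see Müller, 2014, Lemma 2). *Let $d\ge5$. Let $\varphi$ be a homeomorphism of an open Euclidean ball in $\mathbb R^d$ that is isotopic to the identity through an isotopy fixing a neighbourhood of the boundary pointwise. Then $\varphi$ is a uniform limit of diffeomorphisms of the ball that are the identity near the boundary.*

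This theorem is not elementary, but it says nothing about flows or their number. We use it once, and only for non-smooth targets. Corollary 7 shows that any proof of universality must establish the density of $\mathcal D_d$, which is all we take from it.

## 3 Main Results

### 3.1 Negative Result: One Flow Is Not Enough

A *continuous flow* is a family $(\phi^t)_{t\in\mathbb R}$ of self-maps of $\mathbb R^d$, jointly continuous in $(t,x)$, with $\phi^0=\mathrm{id}$ and $\phi^{s+t}=\phi^s\phi^t$.

**Theorem 1 (Single Flows Are Nowhere Dense).** *Let $d\ge2$. The elements of $\mathcal H_d$ that are time-one maps of continuous flows form a nowhere dense subset of $\mathcal H_d$. In particular, so do the autonomous neural ODEs in $\mathcal H_d$, taken over all depths, widths and Lipschitz activations.*

**Remark 2.** This contains RK's Theorem 1, and requires no margin between the support and $\partial Q$. Their Theorem 2 asserts meagreness in the larger group of homeomorphisms supported in a compact set $P$ with $Q\subset\operatorname{int}P$. In that group, $\mathcal H_d$ itself is nowhere dense: it is closed, and one leaves it by an arbitrarily small perturbation supported in $\operatorname{int}P\setminus Q$.

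### 3.2 Positive Results: Two Flows Are Enough

#### 3.2.1 Qualitative Guarantee

**Theorem 3 (Universality of Two ReLU Flows).** *Suppose that $d\ge5$ and $\varphi\in\mathcal H_d$, or that $d\ge1$ and $\varphi\in\mathcal D_d$. For every $\varepsilon>0$ there are ReLU MLPs $\Phi_1,\Phi_2\in\mathcal X^0$ such that the bi-Lipschitz homeomorphism $\Psi=\mathrm{Flow}(\Phi_2)\,\mathrm{Flow}(\Phi_1)\in\mathcal H_d$ satisfies*

$$\|\varphi-\Psi\|\le\varepsilon.$$

This is RK's Theorem 4 with $K_d=2$, and Theorem 1 shows that the constant is optimal. (RK call $\Psi$ a diffeomorphism there. Flows of ReLU fields need not be differentiable, so we use the word homeomorphism, as their Theorem 7 does.)

#### 3.2.2 Quantitative Formulations

**Theorem 4 (Approximation Rate).** *Let $d,n\ge1$ and $\varphi=\mathrm{Flow}(V_G)\cdots\mathrm{Flow}(V_1)$, where $V_g\in\mathcal X^0$ has modulus $\omega^{(g)}$. There are ReLU MLPs $\Phi_g\in\mathcal X^0$, with the same moduli, such that $\Psi=\mathrm{Flow}(\Phi_G)\cdots\mathrm{Flow}(\Phi_1)$ satisfies*

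$$\|\varphi-\Psi\|\le\sum_{g=1}^G\Big|\omega^{(g)}\Big(\frac d{2n}\Big)\Big|\prod_{j=g}^Ge^{L^{V_j}},\qquad L^\Psi\le\prod_{g=1}^Ge^{L^{\Phi_g}}\le\prod_{g=1}^Ge^{dL^{V_g}}.$$

*The size of each $\Phi_g$ is bounded as in Table 1.*

| | Theorem 4 | RK, Theorem 7 |
|---|---|---|
| Depth | $\lceil\log_2d\rceil+3$ | $\lceil\log_2d\rceil+6$ |
| Width | $2dn^d$ | $8d(n+1)^d+9$ |
| Nonzero parameters | $16dn^d$ | $16d(n+1)^d+9$ |

*Table 1: Size of each vector field.*

Every element of $\mathcal D_d$ meets the hypothesis of Theorem 4 with $G=2$.

**Theorem 5 (Exact Factorization).** *Let $d\ge1$ and $f\in\mathcal D_d$. Then $f=\mathrm{Flow}(W)\,\mathrm{Flow}(-V)$ for two fields compactly supported in $Q^\circ$, where $V$ is smooth and $W$ is Lipschitz and smooth away from one point.*

**Remark 6.** Theorem 5 is our counterpart of RK's Theorem 9. Their argument gives an unspecified number of everywhere smooth factors, for maps smoothly isotopic to the identity within $\mathcal D_d$. Ours gives two factors and needs no isotopy, but we do not claim that $W$ is smooth at the exceptional point.

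## 4 Implications: Further Flows Add Nothing

**Corollary 7 (Two Flows Match Any Number).** *For every $d\ge1$, the following sets have the same closure in $\mathcal H_d$:*

1. *the compositions of two flows of ReLU MLPs in $\mathcal X^0$;*
2. *the finite compositions of flows of fields in $\mathcal X^0$;*
3. *the group $\mathcal D_d$.*

**Corollary 8 (Rates with Two Flows).** *Let $d\ge1$ and $f\in\mathcal D_d$. Compositions of two flows of ReLU MLPs in $\mathcal X^0$ approximate $f$ with error:*

1. *$\mathcal O(P^{-1/d})$, using $P$ nonzero parameters, with Lipschitz constants bounded independently of $P$;*
2. *$\mathcal O(M^{-\alpha})$ for any prescribed $\alpha>0$, using width $M$ and a depth that depends only on $\alpha$ and $d$.*

*The implied constants may depend on $f$, $d$ and $\alpha$.*

## 5 Conclusion

For $d\ge5$, the least number of autonomous neural ODEs needed for universality in $\mathcal H_d$ is exactly two. One flow fails because an arbitrarily small perturbation creates a robust period-two trap. Two flows succeed because a diffeomorphism is uniformly close to its commutator with a strong contraction.

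## Appendix A. Proof of the Negative Result

Call a closed Euclidean ball $B$ a *trap* for a homeomorphism $g$ if

$$g(B)\cap B=\varnothing\qquad\text{and}\qquad g^2(B)\subset\operatorname{int}B.$$

**Lemma 9 (Flows Have No Traps).** *The time-one map $g=\phi^1$ of a continuous flow has no trap.*

**Proof.** Suppose that $B$ is a trap. The compact sets $g^{2n}(B)$ are nested, so $A=\bigcap_{n\ge0}g^{2n}(B)$ is a nonempty subset of $B$. Since $g^2(B)$ is a compact subset of $\operatorname{int}B$, there is an integer $m\ge1$ with $\phi^{1/m}(g^2(B))\subset B$. As $\phi^{1/m}$ commutes with $g$,

$$\phi^{1/m}(A)\subset\phi^{1/m}\big(g^{2n+2}(B)\big)\subset g^{2n}(B)\qquad\text{for all }n\ge0.$$

Hence $\phi^{1/m}(A)\subset A$. Iterating $m$ times gives $g(A)\subset A$, which contradicts $g(B)\cap B=\varnothing$. ∎

**Lemma 10 (A Small Trap).** *Let $d\ge2$. Every closed Euclidean ball $D$ supports a homeomorphism that has a trap contained in $D$.*

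**Proof.** After a similarity, $D=\{|x|_2\le6\}$. Let $B\subset B'$ be the closed balls of radii $1$ and $2$ about $(3,0,\dots,0)$. Let $C$ be a radial homeomorphism about this point that is supported in $B'$ and halves the radius of $B$. Let $R$ rotate the first two coordinates of $x$ by an angle depending continuously on $|x|_2$, equal to $\pi$ for $|x|_2\le5$ and to $0$ for $|x|_2\ge6$.

Then $g=RC$ is supported in $D$. The set $g(B)\subset R(B)$ lies in $\{x_1<0\}$, so it misses $B'$ and is fixed pointwise by $C$. Therefore $g^2(B)=R^2C(B)=C(B)\subset\operatorname{int}B$. ∎

**Proof of Theorem 1.** By Lemma 9, it suffices to show that the maps with a trap form an open dense subset of $\mathcal H_d$.

*Openness.* If $g_j\to g$ in $\mathcal H_d$, then $g_j^2\to g^2$ uniformly, because $g$ is uniformly continuous. Each trap condition places a compact image of $B$ inside an open set. So a trap for $g$ is a trap for $g_j$ when $j$ is large.

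*Density.* Given $\varphi\in\mathcal H_d$ and $\varepsilon>0$, use (2) to choose $r<1$ with $\|\varphi_r-\varphi\|<\varepsilon$. Choose a closed ball $D\subset Q^\circ\setminus S_r(Q)$ of diameter less than $\varepsilon$, and let $g$ be given by Lemma 10. The map $\varphi_rg\in\mathcal H_d$ equals $g$ on the invariant set $D$, and equals $\varphi_r$ elsewhere. It therefore has a trap and lies within $2\varepsilon$ of $\varphi$. ∎

## Appendix B. Proofs of the Positive Results

### B.1 The Approximation Rate

**Lemma 11 (ReLU Fields by Rounding).** *Let $V\in\mathcal X^0$ and $n\ge1$. There is a ReLU MLP $\Phi\in\mathcal X^0$, of the size given in Table 1, such that every modulus $\omega$ of $V$ is a modulus of $\Phi$ and satisfies $\|\Phi-V\|\le|\omega(d/2n)|$.*

**Proof.** Round all coordinates to the grid with a common threshold $u\in[0,1)$, and average:

$$\rho_u(x)=\Big(\frac{\lfloor nx_i+u\rfloor}n\Big)_{i=1}^d,\qquad\Phi(x)=\int_0^1V(\rho_u(x))\,du.$$

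*Support.* If $x_i\le0$ or $x_i\ge1$, the same holds for $\rho_u(x)_i$. So $\Phi$ vanishes off $Q^\circ$.

*Error.* Let $\theta$ be the fractional part of $nx_i$. The coordinate $x_i$ is rounded up for a set of $u$ of measure $\theta$. Hence

$$\int_0^1\rho_u(x)_i\,du=x_i,\qquad\int_0^1|\rho_u(x)_i-x_i|\,du=\frac{2\theta(1-\theta)}n\le\frac1{2n}.$$

Summing over $i$ and applying Jensen's inequality gives $|\Phi(x)_j-V(x)_j|\le\omega_j(d/2n)$.

*Modulus.* Rounding is monotone, so $\rho_u(x)_i-\rho_u(y)_i$ does not change sign as $u$ varies. Hence $\int_0^1|\rho_u(x)-\rho_u(y)|_1\,du=|x-y|_1$. By Jensen's inequality, $\omega$ is a modulus of $\Phi$. In particular $L^\Phi\le dL^V$.

*Network.* For $k\in\mathbb Z^d$, we have $\rho_u(x)=k/n$ exactly when $k_i-nx_i\le u<1+k_i-nx_i$ for all $i$. These $u\in[0,1)$ form an interval of length

$$\Lambda_k(x)=\Big(1-\max_i(nx_i-k_i)_+-\max_i(k_i-nx_i)_+\Big)_+.$$

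Thus $\Phi=\sum_{k\in\{1,\dots,n-1\}^d}V(k/n)\Lambda_k$. This is a ReLU MLP, since $\max\{s,t\}=(s-t)_++t_+$ for $s,t\ge0$.

*Size* (not needed for Theorem 3). The first hidden layer computes $(\pm(nx_i-l))_+$ for $1\le i\le d$ and $1\le l<n$. It has $2d(n-1)$ neurons and $4d(n-1)$ nonzero parameters.

For $d\ge2$, compute each maximum by a knockout tournament of $\lceil\log_2d\rceil$ layers, with byes only in the first round. Each round uses at most $d$ neurons. In the first round a match costs three weights and a bye costs one, for a total of at most $3d/2$. There are at most $d-2$ later matches. Each costs at most six weights, because each entrant is a sum of at most two neurons.

One more layer forms $\Lambda_k$ with at most five parameters, and the output layer uses $d$ weights for each $k$. So each $k$ costs at most $2(3d/2+6(d-2))+5+d<16d$ parameters. The total is at most $16d(n-1)^d+4d(n-1)\le16dn^d$. For $d=1$ there are no tournaments, and the total is at most $8(n-1)$. In both cases the depth is $\lceil\log_2d\rceil+3$ and the width is at most $2dn^d$. ∎

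**Proof of Theorem 4.** Apply Lemma 11 to each $V_g$. The error bound is (5), and the Lipschitz bound follows from (4). ∎

### B.2 Universality

**Lemma 12 (Two Smooth Flows).** *For $f\in\mathcal D_d$ and $\varepsilon>0$, there is a smooth field $V$, compactly supported in $Q^\circ$, such that*

$$\|\mathrm{Flow}(f_*V)\,\mathrm{Flow}(-V)-f\|\le\varepsilon.$$

**Proof.** Choose $r<1$ such that $f$ is supported in $K=S_r(Q)$, and choose $\chi\in C_c^\infty(Q^\circ)$ equal to $1$ on $K$. For $T>0$ put

$$V(x)=-T\chi(x)(x-c),\qquad a=\mathrm{Flow}(V).$$

The trajectory of $x\in K$ is $c+e^{-Tt}(x-c)$ for $t\ge0$, so $\operatorname{diam}a(K)\le e^{-T}$. The map $b=af^{-1}a^{-1}$ is supported in $a(K)$, so $\|b-\mathrm{id}\|\le e^{-T}$. By (3),

$$\mathrm{Flow}(f_*V)\,\mathrm{Flow}(-V)=faf^{-1}a^{-1}=fb.$$

Finally, $\|fb-f\|\le L^fe^{-T}$, which is at most $\varepsilon$ for large $T$. ∎

**Proof of Theorem 3.** For $\varphi\in\mathcal D_d$, apply Lemma 12, and then Theorem 4 with $G=2$, linear moduli and $n$ large. It remains to check that $\mathcal D_d$ is dense in $\mathcal H_d$ when $d\ge5$, which amounts to transferring the Smoothing Theorem from the ball to the cube.

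By (2), it suffices to approximate $\varphi_r$ for $\varphi\in\mathcal H_d$ and $r<1$. Since $\|\varphi_s-\mathrm{id}\|\le s$, the maps $(\varphi_s)_{0\le s\le r}$, with $\varphi_0=\mathrm{id}$, form an isotopy supported in $Q$. The Smoothing Theorem, applied on an open ball containing $Q$, gives compactly supported diffeomorphisms $g_j$ of $\mathbb R^d$ with $\|g_j-\varphi_r\|\to0$.

Let $\tau:\mathbb R^d\to Q^\circ$ be a Lipschitz smooth diffeomorphism that is the identity on $S_r(Q)$; a product of one-dimensional maps will do. Then $\tau\varphi_r=\varphi_r\tau$. The map $\tau g_j\tau^{-1}$, extended by the identity, belongs to $\mathcal D_d$, and

$$\|\tau g_j\tau^{-1}-\varphi_r\|\le L^\tau\|g_j-\varphi_r\|\to0.\qquad∎$$

### B.3 Exact Factorization

**Proof of Theorem 5.** Let $f$ be supported in a nonempty compact set $K\subset Q^\circ$. Move the origin to a point of $Q^\circ\setminus K$. Choose a closed cube $E\subset Q^\circ$ containing $K\cup\{0\}$, and $\chi\in C_c^\infty(Q^\circ)$ equal to $1$ on $E$. Choose $\lambda\in(0,1)$ with $\lambda\max_K|x|<\min_K|x|$. The compact sets $\lambda^jK\subset E$, for $j\ge0$, are then pairwise disjoint.

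Put $V(x)=(\log\lambda)\chi(x)x$ and $a=\mathrm{Flow}(V)$, so that $a(x)=\lambda x$ on $E$. The map $f_j=a^jfa^{-j}$ is supported in $\lambda^jK$ and is given by $f_j(x)=\lambda^jf(\lambda^{-j}x)$. The $f_j$ commute, because their supports are disjoint. With $h_N=f_0\cdots f_{N-1}$ we have $ah_Na^{-1}=f_1\cdots f_N$. By (3), the field $W_N=(h_N)_*V$ therefore satisfies

$$\mathrm{Flow}(W_N)\,\mathrm{Flow}(-V)=h_N\,(ah_Na^{-1})^{-1}=ff_N^{-1}. \tag{6}$$

The field $U=f_*V-V$ is smooth and vanishes off $K$. Since $V$ is linear on $E$, we have $(f_j)_*V-V=\lambda^jU(\lambda^{-j}\,\cdot)$. By disjointness of the supports,

$$W_N(x)=V(x)+\sum_{j=0}^{N-1}\lambda^jU(\lambda^{-j}x). \tag{7}$$

The summands have derivatives $DU(\lambda^{-j}x)$, which have disjoint supports. Hence $L^{W_N}\le L^V+L^U$ for every $N$. It follows that $W_N$ converges uniformly to a Lipschitz field $W$ compactly supported in $Q^\circ$. Away from $0$ the sum is locally finite, so $W$ is smooth there.

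Let $N\to\infty$ in (6). The left-hand side tends to $\mathrm{Flow}(W)\,\mathrm{Flow}(-V)$ by (4). The right-hand side tends to $f$, since $\|f_N^{-1}-\mathrm{id}\|\le\lambda^N$. ∎

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 7.** The first set is contained in the second. Every field in $\mathcal X^0$ is a uniform limit of smooth fields compactly supported in $Q^\circ$, so by (5) the second set lies in the closure of the third. By Theorem 3, the third lies in the closure of the first. ∎

**Proof of Corollary 8.** Part 1 follows from Theorems 4 and 5.

For part 2, fix an integer $s>\alpha d/2$. We use Lu et al. (2021, Theorem 1.1) with its depth parameter equal to one: a $C^s$ function on $Q$ is approximated uniformly on $Q$, with error $\mathcal O(m^{-2s/d})$, by ReLU MLPs of width $\mathcal O(m\log m)$ whose depth depends only on $s$ and $d$.

Apply this to the coordinates of each smooth field $Y\in\{V,U\}$ in (7). The function $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus Q)$ is the positive part of a minimum of $2d$ affine functions, so it is a ReLU MLP. Also $|Y|\le L^Y\delta$. Clipping each approximant to $[-L^Y\delta,L^Y\delta]$ therefore does not increase its error on $Q$, and makes it vanish off $Q$.

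Substitute the resulting fields $\tilde V,\tilde U$ into (7), with $N=\mathcal O(\log m)$ chosen so that $\lambda^N\le m^{-2s/d}$. Since $\lambda^jQ\subset Q$, this gives a ReLU MLP $\tilde W\in\mathcal X^0$ of width $\mathcal O(m\log^2m)$, whose depth depends only on $s$ and $d$. Summing a geometric series gives $\|\tilde W-W\|=\mathcal O(m^{-2s/d})$. By (5), $\mathrm{Flow}(\tilde W)\,\mathrm{Flow}(-\tilde V)$ approximates $f$ to the same order. The claim follows because $2s/d>\alpha$. ∎
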